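# THE PATH OF NONNEGATIVE MINIMAL $\ell^p$-NORM SOLUTIONS OF LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system $Ax=b$ of $m$ equations in $n$ unknowns is given, and $x(p)$ denotes its nonnegative solution of least $\ell^p$-norm. We study how complicated the path $p\mapsto x(p)$ can be. Fix a compact interval $I\subset(1,\infty)$ of positive length, and measure the length of the path relative to the size of the solution. If $I\subset(1,2]$, the greatest possible length is of order $\log n$. If $I$ contains a number larger than 2, it lies between $c(n/m)^{cm}$ and $n^{Cm}$ for $n\ge2m\ge8$, with constants depending on $I$. In particular, it can be exponential in $n$. Nevertheless, $O(\varepsilon^{-1/2}\log n)$ solutions suffice to minimize every $\ell^p$-norm, $1\le p\le\infty$, within a factor $1+\varepsilon$. This order is optimal for large $n$ and small $\varepsilon$. On every such interval $I$ the support can change exponentially many times, and it is NP-hard to decide whether a given unknown is positive for some $p\in I$.

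**Key words.** Linear equations, Least norms, Solution paths, Duality conditions, Complexity.

## 1. Introduction

Let $A$ be a real $m\times n$ matrix, $n\ge2$, and let $b\ne0$ be a vector for which
$$K=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$$
is non-empty. For $1<p<\infty$, the problem
$$\min\{\|x\|_p\mid x\in K\}\tag{$P_p$}$$
has a unique solution $x(p)$. Nikolopoulos and Sreedharan [18] and Bahi and Ross [2] gave algorithms for computing it. The authors of [2] stress that the appropriate norm depends on the application, and they tabulate results for the same system at many values of $p$. Their tables raise three questions. What can happen between two rows? How many rows does a complete table need? Can one find the exponent whose solution has a desired property?

Throughout, $I\subset(1,\infty)$ is a compact interval of positive length. The letters $c,C$ denote positive constants that depend at most on $I$. The path is locally Lipschitz (Lemma 2.2), and its *relative length* on $I$ is
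$$\Lambda=\int_I\frac{\|\dot x(p)\|_p}{\|x(p)\|_p}\,dp .$$
Let $\Lambda_I(m,n)$ be the supremum of $\Lambda$ over all systems with $n$ unknowns and at most $m$ equations. Our main result is that this quantity changes its nature at $p=2$:
$$c\log n\le\Lambda_I(n,n)\le C\log n\qquad\text{if }\max I\le2\text{ and }n\text{ is large},\tag{1.1}$$
$$c\,(n/m)^{cm}\le\Lambda_I(m,n)\le n^{Cm}\qquad\text{if }\max I>2\text{ and }n\ge2m\ge8.\tag{1.2}$$
Thus the range $p<2$, where the norm lacks second derivatives, is the range where the path is short.

The second question has a sharp answer on all of $[1,\infty]$. We give $O(\varepsilon^{-1/2}\log n)$ exponents, independent of $A$ and $b$, whose solutions include a $(1+\varepsilon)$-minimizer of every $\ell^p$-norm. For large $n$ and small $\varepsilon$, some systems admit no list of smaller order. For the third question, we show that a projection of the path can trace a scaled copy of any curve computed by a short piecewise linear program. It follows that choosing the exponent is NP-hard.

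Classical work on the dependence on $p$ treats a fixed problem; see [6] for the limit $p\to\infty$ and [9] for continuity and differentiability. Lists of solutions for all $\ell^p$-norms were studied in [12] and [13]. The monotonicity argument used there needs no convexity and gives $O(\varepsilon^{-1}\log n)$ solutions. When a parameter enters the objective linearly, paths with exponentially many pieces are known for linear programs [17], support vector machines [10] and the Lasso [16]. Approximate paths with $O(\varepsilon^{-1/2})$ pieces are given in [16] and, for objectives concave in the parameter, in [11]. The exponent of a norm enters neither linearly nor concavely, and those lower bounds concern the number of pieces, whereas (1.2) concerns the distance travelled. The general fewnomial bounds [15] are exponential in $n^2$ even for fixed $m$. I know of no earlier form of (1.1) or (1.2). Borrowed tools are credited where they are used.

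## 2. Main notation and duality

Powers, logarithms and positive parts of vectors are taken componentwise. The solution of $(P_p)$ satisfies
$$\langle x(p)^{p-1},\,x-x(p)\rangle\ge0\qquad(x\in K).\tag{2.1}$$
By the duality conditions ([2], [18]), there is $y\in\mathbb R^m$ with
$$x(p)^{p-1}=(A^Ty)_+ .\tag{2.2}$$
Recall that $H\ge m$ affine functions on $\mathbb R^m$ have at most
$$\sum_{j\le m}2^j\binom Hj\le(2eH/m)^m\tag{2.3}$$
sign vectors. So for $m\le n$, at most $(2en/m)^m$ different supports occur on the path.

We write $\theta=1/p\in[0,1]$ and $L=1+\log n$. For $x\in K$ define
$$G(x,\theta)=\log\|x\|_p-\log\min_{x'\in K}\|x'\|_p,\qquad u(x,\theta)=\big(x/\|x\|_p\big)^{p/2}.$$
The *gap* $G(x,\cdot)$ is nonnegative and continuous on $[0,1]$. For $0<\theta<1$, $u(x,\theta)$ is a nonnegative Euclidean unit vector. The first lemma rests on the stability version of Hölder's inequality [1].

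**Lemma 2.1.** *Let $x\in K$, $0<\theta<1$ and $r=\min(\theta,1-\theta)$. Then*
$$r\,\|u(x,\theta)-u(x(p),\theta)\|_2^2\le G(x,\theta).\tag{2.4}$$
*If $p\in I$ and $G(x,\theta)\le1$, then*
$$\|x-x(p)\|_p\le C\,G(x,\theta)^{1/\max(2,p)}\,\|x(p)\|_p.\tag{2.5}$$

*Proof.* For $\alpha,\beta\ge0$ we have
$$\alpha^\theta\beta^{1-\theta}\le\theta\alpha+(1-\theta)\beta-r(\sqrt\alpha-\sqrt\beta)^2 .$$
For $\theta\le\frac12$ this is the arithmetic-geometric mean inequality for $(\sqrt{\alpha\beta})^{2\theta}\beta^{1-2\theta}$, and the other case is symmetric. Put $u=u(x,\theta)$, $v=u(x(p),\theta)$, $D=\|u-v\|_2$ and $G=G(x,\theta)$. Take $\alpha=u_i^2$, $\beta=v_i^2$ and sum. With (2.1), this gives
$$e^{-G}\le\frac{\langle x(p)^{p-1},x\rangle}{\|x(p)\|_p^{p-1}\|x\|_p}\le1-rD^2,$$
which implies (2.4).

Next,
$$\|x-x(p)\|_p/\|x(p)\|_p\le e^G-1+\|u^{2/p}-v^{2/p}\|_p .$$
For $p\ge2$ the last term is at most $D^{2/p}$. For $p\le2$ it is at most $3D$, by Hölder's inequality and the bound $|u_i^{2/p}-v_i^{2/p}|\le2\max(u_i,v_i)^{2/p-1}|u_i-v_i|$. Now (2.5) follows from (2.4). $\square$

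A *circuit* is a nonzero vector of $\ker A$ with minimal support. Let $\chi$ be the largest absolute ratio of two nonzero entries of a circuit, with $\chi=1$ if $\ker A=0$. The next proof is a proximity argument in the manner of [14].

**Lemma 2.2.** *For $1<p,p'<\infty$ and $\nu=(p-1)/(p'-1)$,*
$$\|x(p')-x(p)\|_\infty\le n\chi\,|\log\nu|\,\|x(p)\|_\infty .$$
*In particular, the path is locally Lipschitz and $\Lambda\le Cn^2\chi$.*

*Proof.* Write $x=x(p)$, $x'=x(p')$, and scale $b$ so that $\|x\|_\infty=1$. The vector $x'-x$ is a sum of at most $n$ circuits whose nonzero entries have the same signs as the corresponding entries of $x'-x$ [19]. For each such circuit $g$, both $x+g$ and $x'-g$ belong to $K$. By (2.1),
$$\langle x^{p-1}-(x')^{p'-1},g\rangle\ge0 .$$
So some $i$ with $g_i\ne0$ contributes a nonnegative term. For this $i$, the number $x_i'$ lies between $x_i$ and $x_i^\nu$. Since $0\le x_i\le1$, we get $|g_i|\le|x_i^\nu-x_i|\le|\log\nu|$. Hence $\|g\|_\infty\le\chi|\log\nu|$, and we sum over the circuits. $\square$

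## 3. Algorithm

The following algorithm produces a table of solutions that serves every exponent. A tolerance $0<\varepsilon\le1$ is given.

**Algorithm 3.1**

**Step 0.** Let $M=\lceil10L/\sqrt\varepsilon\,\rceil$ and $j=1$.

**Step 1.** Let $\varphi_j=(j-\frac12)\pi/(2M)$ and $p_j=1/\cos^2\varphi_j$.

**Step 2.** Find $x^{(j)}\in K$ with $\|x^{(j)}\|_{p_j}\le(1+\varepsilon/10)\,\|x(p_j)\|_{p_j}$.

**Step 3.** If $j=M$, stop. Otherwise increase $j$ by 1 and go to Step 1.

Any method for a fixed exponent may be used in Step 2. To justify Step 1, we need some estimates for the entropy $H(u)=-\sum u_i^2\log u_i^2$ of a nonnegative unit vector.

**Lemma 3.2.** *For $x\in K$, $0<\theta<1$ and nonnegative unit vectors $u,v$,*
$$\partial_\theta\log\|x\|_{1/\theta}=H(u(x,\theta)),\qquad\|\partial_\theta u(x,\theta)\|_2\le\frac L{2\theta},\qquad|H(u)-H(v)|\le3L\|u-v\|_2 .$$

*Proof.* The first formula is a direct differentiation. The function $\log^2(et)$ is concave for $t\ge1$, so Jensen's inequality gives
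$$\sum_{u_i>0}u_i^2\log^2u_i^2\le\sum_{u_i>0}u_i^2\log^2(e/u_i^2)\le L^2 .$$
The second assertion now follows from $\partial_\theta u_i=-u_i(\log u_i^2+H(u))/(2\theta)$. The same estimate shows that the gradient of $H$ along the sphere has norm at most $2L$. The shortest arc from $u$ to $v$ stays in the nonnegative orthant and has length at most $\frac32\|u-v\|_2$. This gives the third assertion. $\square$

**Lemma 3.3.** *For every $x\in K$, the function $\varphi\mapsto\sqrt{G(x,\cos^2\varphi)}$ is Lipschitz on $[0,\pi/2]$ with constant $6L$.*

*Proof.* Let $\theta,\theta'\in[r,1-r]$ with $r>0$. Put
$$\delta=|\theta-\theta'|,\quad x'=x(1/\theta'),\quad g=G(x,\theta),\quad g'=G(x',\theta),\quad\omega=L\delta/\sqrt r .$$
By (2.4) and Lemma 3.2, for $\vartheta$ between $\theta$ and $\theta'$,
$$\|u(x,\vartheta)-u(x',\vartheta)\|_2\le\frac{\sqrt g+\sqrt{g'}}{\sqrt r}+\frac{L\delta}r .$$
The function $\log\|x\|_{1/\vartheta}-\log\|x'\|_{1/\vartheta}$ equals $g-g'$ at $\theta$ and $G(x,\theta')$ at $\theta'$. Integrating its derivative and using Lemma 3.2, we obtain
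$$G(x,\theta')\le g-g'+3\omega\big(\sqrt g+\sqrt{g'}+\omega\big).$$
Since $3\omega\sqrt{g'}-g'\le\frac94\omega^2$, the right side is at most $(\sqrt g+3\omega)^2$.

Thus $\sqrt{G(x,\cdot)}$ is locally Lipschitz on $(0,1)$, and its derivative is bounded almost everywhere by $3L/\sqrt{\theta(1-\theta)}$. For $\theta=\cos^2\varphi$ we have $|d\theta/d\varphi|=2\sqrt{\theta(1-\theta)}$. The endpoints are covered by continuity. $\square$

**Theorem 3.4.** *For every $p\in[1,\infty]$, one of the $M$ vectors computed by Algorithm 3.1 satisfies*
$$\|x^{(j)}\|_p\le(1+\varepsilon)\min_{x\in K}\|x\|_p .$$

*Proof.* Write $1/p=\cos^2\varphi$ and choose $j$ with $|\varphi-\varphi_j|\le\pi/(4M)$. By Lemma 3.3,
$$\sqrt{G(x^{(j)},1/p)}\le\sqrt{\varepsilon/10}+\frac{6L\pi}{4M}<0.8\sqrt\varepsilon .$$
Finally, $0.64\,\varepsilon\le\log(1+\varepsilon)$ for $0<\varepsilon\le1$. $\square$

## 4. Length of the path

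We now prove the upper bounds in (1.1) and (1.2). The gap of $x(p')$ vanishes at $1/p'$. So Lemma 3.3 and (2.5) give, for $p,p'\in I$ with $L|p-p'|\le c$,
$$\|x(p')-x(p)\|_p\le C\big(L|p-p'|\big)^{\min(1,\,2/p)}\|x(p)\|_p.\tag{4.1}$$
This bounds the length for $p\le2$ only. For larger exponents we approximate the path by semialgebraic curves whose complexity grows slowly with the accuracy. Approximation of this kind is a method of Yomdin; see [21].

For a real function $f$ on an interval, an *alternation of order $r$* is a sequence $t_0<\dots<t_r$ for which the differences $f(t_j)-f(t_{j-1})$ are nonzero and alternate in sign. Their absolute values are its *swings*. Let $d_r(f)$ be the supremum of the smallest swing over all alternations of order $r$, and let it be 0 if there is none.

**Lemma 4.1.** *The total variation of $f$ is at most $2\sum_{r\ge1}d_r(f)$.*

*Proof.* A finite increasing sequence can be thinned to an alternation without changing the sum of its absolute differences. Consider a smallest swing $d$ of an alternation of order $r$. If it is the first or the last swing, delete its outer endpoint. Otherwise delete both of its endpoints. What remains is an alternation of smaller order, and the sum has decreased by at most $2d\le2d_r(f)$. Repeat until the order is zero. $\square$

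We use the following form of quantifier elimination [3, Theorem 14.16]. Suppose that a subset of $\mathbb R^2$ is defined by a formula with at most $m$ existentially quantified variables and $\sigma$ real polynomials of degree at most $d$, where $d\ge2$. Then it is also defined by a quantifier-free formula in $(\sigma d)^{O(m)}$ polynomials of degree $d^{O(m)}$.

**Lemma 4.2.** *Let $1\le m\le n$ and $n'\le n$. Let $E\subset\mathbb R^{n'}$ be an affine subspace of codimension at most $m$ that contains a point of $\ell^1$-norm at most 1. Let $w(p)$ be its point of least $\ell^p$-norm, with no sign constraint. Then every coordinate $w_i$ has total variation at most $n^{Cm}$ on $I$.*

*Proof.* Use the parameter $\gamma=1/(p-1)\in[\gamma_0,\gamma_1]$, and write $s^{[\gamma]}=|s|^\gamma\operatorname{sgn}s$. Let $S$ be the orthogonal complement of the direction space of $E$, so that $\dim S\le m$. We have $\|w\|_\infty\le1$, and optimality gives $w=(s^*)^{[\gamma]}$ with $s^*\in S\cap[-1,1]^{n'}$. Fix an integer $k\ge1$.

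*(a) Approximation of the power.* Cut $[-1,1]$ into closed pieces at the points $\pm2^{-j}$, $1\le j\le k$. We claim that on each piece, $s^{[\gamma]}$ is within $\eta=2^{-k\min(1,\gamma_0)}$ of a polynomial in $(s,\gamma)$ of degree at most $Ck$.

On the middle piece take the zero polynomial. On $[2^{-j},2^{1-j}]$ write $s=3\cdot2^{-j-1}(1+\zeta)$ with $|\zeta|\le\frac13$. The function $s^\gamma$ is holomorphic and bounded by $e^{Ck}$ for complex $|\zeta|\le\frac23$, $|\gamma|\le2\gamma_1$. By Cauchy's estimates, its Taylor polynomial of degree $d$ has error at most $e^{Ck}2^{-d}$ on the polydisc with half these radii. Negative pieces are treated by symmetry, and the claim follows.

By (2.3), $S\cap[-1,1]^{n'}$ is covered by at most $(nk)^{Cm}$ boxes $Q$ that are products of pieces. On each box, let $R^Q(s,\gamma)$ be the vector of approximating polynomials.

*(b) Approximation of the solution.* Call $s\in S\cap Q$ *admissible* for $(Q,\gamma)$ if
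$$\operatorname{dist}_2\big(R^Q(s,\gamma),E\big)^2\le n\eta^2 .$$
This is a polynomial inequality of degree at most $Ck$. The vector $s^*$ is admissible for any of the boxes that contains it.

Let $s$ be admissible. Then $\hat w=s^{[\gamma]}$ is within $2\sqrt n\,\eta$ of $E$. Since $s-s^*\in S$ and $w\in E$,
$$\sum_l(s_l-s_l^*)(\hat w_l-w_l)\le4n\eta .$$
Every term is at least $c|\hat w_l-w_l|^\beta$, where $\beta=\max(2,\max I)$. Indeed, $|t^{[p-1]}-\bar t^{\,[p-1]}|\ge c|t-\bar t|^{\beta-1}$ on $[-1,1]$. Hence
$$|R_i^Q(s,\gamma)-w_i|\le\varepsilon_k:=Cn2^{-ck}.$$
Let $f_k(\gamma)$ be the maximum of $R_i^Q(s,\gamma)$ over all the boxes and all admissible $s$. Then $|f_k-w_i|\le\varepsilon_k$.

*(c) Monotone pieces.* The region $\{(\gamma,v)\mid\gamma_0\le\gamma\le\gamma_1,\ v\le f_k(\gamma)\}$ is a union of sets, one for each box. Each set is defined with at most $m$ existential variables and $O(n)$ polynomials of degree at most $Ck$. Eliminate the quantifiers for each box separately. The region is then described by polynomials in $(\gamma,v)$ whose degrees add up to some $D\le(nk)^{Cm}$.

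Consider their distinct irreducible factors $F$. Remove from $[\gamma_0,\gamma_1]$ the zeros of the factors that do not involve $v$. For the other factors, remove the zeros of the leading coefficients in $v$ and of the resultants in $v$ of the following pairs: $(F,\partial_vF)$; two distinct factors; and $(F,\partial_\gamma F)$ when $\partial_\gamma F\not\equiv0$. This removes $O(D^2)$ points.

Over each remaining interval, the real zeros of the factors form disjoint graphs of smooth monotone functions. All the polynomials have constant signs on these graphs and on the strips that they bound. So $f_k$ coincides there with one of these functions. An interval on which $f_k$ is monotone contains at most two points of an alternation of $f_k$. Hence $f_k$ has no alternation of order greater than $M_k=(nk)^{Cm}$.

*(d) Summation.* An alternation of $w_i$ whose swings all exceed $2\varepsilon_k$ is also an alternation of $f_k$. Therefore $d_r(w_i)\le2\varepsilon_k$ for $r>M_k$. Also $d_r(w_i)\le2$ for all $r$. By Lemma 4.1, the variation is at most
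$$4M_1+4\sum_{k\ge1}\varepsilon_kM_{k+1}\le(Cnm)^{Cm}.$$
Since $m\le n$ and $n\ge2$, this has the required form. $\square$

**Theorem 4.3.** *Every system with $m\le n$ satisfies $\Lambda\le n^{Cm}$. If $\max I\le2$, then $\Lambda\le C\log n$.*

*Proof.* The second assertion follows from (4.1). For the first, scale $b$ so that $\max_I\|x(p)\|_1=1$, with the maximum attained at $p^*$. For every $p\in I$,
$$\|x(p)\|_p\ge\|x(p)\|_{p^*}/n\ge\|x(p^*)\|_{p^*}/n\ge n^{-2}.$$

Let $J$ be a support that occurs on $I$, and let $E_J=\{w\in\mathbb R^J\mid A_Jw=b\}$. This subspace satisfies the hypotheses of Lemma 4.2; let $w^J$ be its path. By (2.2), $x(p)$ equals $w^J(p)$, extended by zeros, whenever its support is $J$. The derivatives of the two paths agree almost everywhere on this set of exponents. Its contribution to $\int_I\|\dot x\|_1\,dp$ is therefore at most $n\cdot n^{Cm}$. Summing over the at most $(2en/m)^m$ supports completes the proof. $\square$

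## 5. Examples

The first example shows that the logarithmic bounds are sharp. Here and below, zero columns may be appended to $A$. The corresponding coordinates of $x(p)$ vanish.

**Example 1.** Let $n$ be large and $R=\lfloor\sqrt n\rfloor$. Choose a maximal arithmetic progression $\theta_1,\dots,\theta_J$ with difference $8/\log R$ in $\{1/p\mid p\in I\}$. Then $J\ge\max(2,c\log n)$ and $J(R+1)\le n$.

Take vectors $v_1,\dots,v_J$ with disjoint supports, where $v_j$ has one entry $R^{\theta_j/2}$, $R$ entries $R^{-\theta_j/2}$, and no other nonzero entries. Their convex hull is the nonnegative part of their affine hull, so it is a set $K$ of the required form.

**Theorem 5.1.** *For all sufficiently large $n$, Example 1 has $\Lambda\ge c\log n$. If it is constructed with $I=[\frac32,2]$ and if $0<\varepsilon\le c$, then every subset of $K$ that contains a $(1+\varepsilon)$-minimizer for each $p\in I$ has at least $c\,\varepsilon^{-1/2}\log n$ elements.*

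*Proof.* Write $x(p)=\sum w_j(p)v_j$. The weights $w_j(p)$ are proportional to $\|v_j\|_p^{-p/(p-1)}$, and
$$\|v_j\|_p^p=2\sqrt R\,\cosh\big(\tfrac12p(\theta_j-\theta)\log R\big).$$
At $\theta=\theta_j$ this gives, for $i\ne j$,
$$w_i/w_j=\cosh(4p|i-j|)^{-1/(p-1)}\le e^{-4|i-j|},$$
so that $w_j\ge0.9$. Thus $w_j$ drops by at least $0.8$ between $\theta_j$ and $\theta_{j+1}$. On that interval the norms differ by a factor at most $n^{8/\log R}\le C$, and $\|x(p)\|_p\le\|v_j\|_p$. Each such interval therefore contributes at least $c$ to $\Lambda$.

Now let $\sum w_jv_j$ be a $(1+\varepsilon)$-minimizer at $p\in[\frac32,2]$. By (2.5) and $\|x(p)\|_p\le\|v_j\|_p$, we have $|w_j-w_j(p)|\le C\sqrt\varepsilon<0.1$ for every $j$. The function $w_j(p)$ takes all values in $[0.6,0.9]$. These values require at least $c/\sqrt\varepsilon$ elements, each with $w_j>\frac12$. No element has this property for two indices $j$. $\square$

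For the remaining examples we add two unknowns to a polytope, which convert a change of exponent into a change of a linear objective. Fix $1<p_0<p_1<\infty$. Choose positive integers $\alpha,\beta$ with
$$\beta2^{p_0-1}<\alpha-2,\qquad\beta2^{p_1-1}>\alpha+2,\tag{5.1}$$
and put
$$X=1+\kappa(f+\alpha t),\qquad Y=2-\kappa\beta t .$$
Here $1/\kappa$ is a large integer, chosen so that for all $t\in[0,1]$ and $f\in[0,2]$ we have $X,Y\in[1,2]$, and (5.1) remains true with the base 2 replaced by $Y/X$. The numbers $\alpha,\beta,\kappa$ depend only on $p_0,p_1$.

Let $\mathcal P$ be a polytope given by linear equations and $\lambda\ge0$. Let $t,f,z$ be linear maps taking $\mathcal P$ into $[0,1]$, $[0,2]$ and $[0,1]^d$, respectively. Let $h,\eta\in(0,1]$, with $\eta\|\lambda\|_1\le1$ on $\mathcal P$. The set
$$K=\{(X,\ Y,\ hz,\ \eta\lambda)\mid\lambda\in\mathcal P\}\tag{5.2}$$
consists of the nonnegative solutions of a linear system. This system has $d+2$ more unknowns and $d+2$ more equations than that of $\mathcal P$.

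**Lemma 5.2.** *There is a continuous function $a$ on $(1,\infty)$, with $a(p_0)<-1$ and $a(p_1)>1$, that has the following property. If $\lambda$ corresponds to $x(p)$, and $\bar\lambda\in\mathcal P$ has the values $\bar t,\bar f,\bar z$, then*
$$\kappa\big[f-\bar f-2a(p)(t-\bar t)\big]\le h^p\|(\bar z-z)_+\|_1+\eta\|\lambda-\bar\lambda\|_1.\tag{5.3}$$

*Proof.* Let $2a(p)=\beta(Y/X)^{p-1}-\alpha$, evaluated at $x(p)$. This is continuous by Lemma 2.2, and the choice of $\kappa$ gives the two inequalities. Apply (2.1) to the point of $K$ that corresponds to $\bar\lambda$. The first two coordinates contribute $-X^{p-1}$ times the left side of (5.3). The others contribute at most the right side, because the entries of $z$ and $\eta\lambda$ lie in $[0,1]$. Since $X\ge1$, (5.3) follows. $\square$

The next polytope represents a parabola by repeated folding. This device comes from [5] and [20]; see also [4]. We need a version in which the last fold remains visible at the scale $N^{-2}$, where $N$ is the number of pieces.

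**Example 2.** Let $B\ge2$ and $k\ge1$ be integers, and let $N=B^k$. The variables are $\lambda_{ji}\ge0$, where $1\le j\le k$ and $0\le i\le B$. Put
$$\tau_j=\frac1B\sum_i i\lambda_{ji},\qquad\sigma_j=\sum_{i\text{ odd}}\lambda_{ji}.$$
Define $\mathcal P$ by the equations $\sum_i\lambda_{ji}=1$ for $j\le k$ and $B\tau_{j+1}=B\sigma_j$ for $j<k$. Let
$$t=\tau_1,\qquad z=\sigma_k,\qquad f=\frac z{N^2}+\sum_{j=1}^kB^{-2j}\Big(\sum_i i^2\lambda_{ji}-\sigma_j\Big).$$
Then $0\le f\le2$ on $\mathcal P$. Form the system (5.2) with
$$\eta=\frac{\kappa}{3N^8},\qquad\frac1h=\Big\lceil(3N^2/\kappa)^{1/p_0}\Big\rceil .$$
It has rational data, $2k+2$ equations and $k(B+1)+3$ unknowns.

**Lemma 5.3.** *For each $\nu=0,\dots,N$ there is a vertex $\lambda^\nu$ of $\mathcal P$ at which $t=\nu/N$ and $z=z^\nu:=\nu\bmod2$, with the following property. The affine function*
$$F_\nu=f-2(\nu/N)t+(\nu/N)^2$$
*vanishes at $\lambda^\nu$, and on $\mathcal P$ it satisfies*
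$$F_\nu\ge N^{-2}|z-z^\nu|,\qquad F_\nu\ge N^{-8}\|\lambda-\lambda^\nu\|_1.\tag{5.4}$$

*Proof.* Let $a_1=\nu/N$ and $a_{j+1}=\operatorname{dist}(Ba_j,2\mathbb Z)$. By induction, $a_{j+1}=\operatorname{dist}(B^ja_1,2\mathbb Z)$, so $a_{k+1}=z^\nu$. Every even integer is at distance at least $a_{j+1}$ from $Ba_j$, and every odd integer at distance at least $1-a_{j+1}$. Hence
$$\sum_i\lambda_{ji}(i-Ba_j)^2\ge(1-\sigma_j)a_{j+1}^2+\sigma_j(1-a_{j+1})^2.\tag{5.5}$$
With $\tau_{k+1}=z$ and $e_j=a_j^2-2a_j\tau_j$, this reads
$$\sum_i i^2\lambda_{ji}-\sigma_j\ge e_{j+1}-B^2e_j .$$
Multiplying by $B^{-2j}$ and summing, we obtain
$$F_\nu=f+e_1\ge N^{-2}(z+e_{k+1})=N^{-2}|z-z^\nu| .$$

Let row $j$ of $\lambda^\nu$ be the probability distribution on $\{\lfloor Ba_j\rfloor,\lceil Ba_j\rceil\}$ with mean $Ba_j$. Its mass on odd integers is $a_{j+1}$. So $\lambda^\nu\in\mathcal P$, equality holds in (5.5), and $F_\nu(\lambda^\nu)=0$.

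Conversely, suppose $F_\nu(\lambda)=0$. Then $\sigma_k=a_{k+1}$, and equality holds in (5.5) for all $j$. So row $j$ is supported on the nearest even and nearest odd integers to $Ba_j$. If also $\sigma_j=a_{j+1}$, this row must be row $j$ of $\lambda^\nu$, which gives $\tau_j=a_j$. Downward induction yields $\lambda=\lambda^\nu$. Thus $\lambda^\nu$ is the unique minimizer of $F_\nu$, and it is a vertex.

By Hadamard's inequality, the subdeterminants of the equations of $\mathcal P$ are at most $(B+1)^k(B(B+1))^k\le N^5$ in absolute value. The function $N^2F_\nu$ has integer coefficients. By Cramer's rule, $F_\nu\ge N^{-7}$ at every other vertex. The $\ell^1$-diameter of $\mathcal P$ is at most $2k\le N$. So the second inequality in (5.4) holds at all vertices, and by convexity on $\mathcal P$. $\square$

We can now prove the main theorem.

**Theorem 5.4.** *Let $I\subset(1,\infty)$ be a compact interval of positive length.*

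*(a) If $\max I\le2$, then $c\log n\le\Lambda_I(n,n)\le C\log n$ for all sufficiently large $n$.*

*(b) If $\max I>2$, then $c(n/m)^{cm}\le\Lambda_I(m,n)\le n^{Cm}$ for $n\ge2m\ge8$.*

*(c) In either case, for $n\ge2m\ge8$ there is a system with $n$ unknowns and at most $m$ equations whose path has at least $(n/m)^{m/10}$ different supports on $I$. No such system has more than $(2en/m)^m$.*

*Proof.* Part (a) and the upper bounds follow from Theorems 4.3 and 5.1 and from (2.3).

Construct Example 2 for an interval $[p_0,p_1]\subset I$. By Lemma 5.2, the function $a$ takes the values $0,1/N,\dots,1$ at an increasing sequence of exponents in $[p_0,p_1]$. At an exponent where $a(p)=\nu/N$, apply (5.3) with $\bar\lambda=\lambda^\nu$. By (5.4),
$$\kappa F_\nu(\lambda)\le\big(h^{p_0}N^2+\eta N^8\big)F_\nu(\lambda)\le\tfrac23\kappa F_\nu(\lambda).$$
Hence $\lambda=\lambda^\nu$. The path therefore visits $N+1$ different vertices, and these have different supports. Its third coordinate alternates $N$ times between $0$ and $h$. Since $\|x\|_1\le6$ on $K$,
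$$\Lambda\ge Nh/6\ge c\,N^{1-2/p_0}.\tag{5.6}$$

Given $m$ and $n$, take $k=\lfloor m/2\rfloor-1$ and $B=\lfloor n/m\rfloor$. The system then has at most $m$ equations and at most $m(B+1)/2\le n$ unknowns. Moreover, $k\ge m/5$ and $B\ge\sqrt{n/m}$, so $N\ge(n/m)^{m/10}$. This proves (c). If $\max I>2$, choose $p_0>2$, and (5.6) proves (b). $\square$

With $B=2$, the example has $n=3k+3$ unknowns. A displacement of order $2^{-2k/p_0}$ then occurs within an interval of exponents of length $O(2^{-k})$. We may take $p_0$ arbitrarily close to $\max I$. So when $\max I>2$, the Hölder exponent $2/\max I$ given by (4.1) cannot be increased unless the constant is allowed to grow exponentially with $n$.

## 6. Choice of the exponent

A *program of size $s$* is a sequence
$$y_0=t,\qquad y_j=\max\big(0,\,g_j(y_0,\dots,y_{j-1})\big),\quad1\le j\le s .$$
Each $g_j$ is affine, with integer coefficients whose absolute values, the constant term included, add up to at most 8. We require that all $y_j$ lie in $[0,1]$ whenever $t\in[0,1]$. A choice of $d$ of the variables $y_1,\dots,y_s$ defines a curve $\Gamma:[0,1]\to[0,1]^d$.

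That linear programs can evaluate circuits is classical [8], and NP-hardness of questions about the path of the simplex method appears in [7]. Here the input is supplied by the exponent of the norm.

**Lemma 6.1.** *Let $\Gamma$ be computed by a program of size $s$, and let $h>0$ satisfy $h^{p_0}\le\kappa33^{-s}/8$. There is a system (5.2) with $O(s)$ unknowns for which the block $hz$ of $x(p)$ traces exactly the set $h\Gamma([0,1])$ as $p$ runs over $[p_0,p_1]$. If $\Gamma\equiv0$, this block vanishes for every $p>1$.*

*Proof.* Define $\mathcal P$ by the inequalities $0\le y_j\le1$ for $j\ge0$ and $y_j\ge g_j(y)$ for $j\ge1$. Thus $\lambda$ lists the numbers $y_j$, $1-y_j$ and $y_j-g_j(y)$. We have $\|\lambda\|_1\le11s$ and $\|\lambda-\bar\lambda\|_1\le11s\|y-\bar y\|_1$. Let $z$ be the vector of chosen variables, and put
$$t=y_0,\qquad f=\sum_{j=1}^s33^{-j}y_j,\qquad\eta=\frac{\kappa33^{-s}}{88s}.$$
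For $p\ge p_0$, inequality (5.3) gives
$$f-\bar f-2a(p)(t-\bar t)\le\tfrac14\,33^{-s}\|y-\bar y\|_1.\tag{6.1}$$

First let $\bar y$ be the evaluation of the program at $\bar t=t$, and put $\delta_j=y_j-\bar y_j$. Then $\delta_0=0$. Since $y_j\ge\max(0,g_j(y))$, we have $\delta_j\ge-8\sum_{i<j}|\delta_i|$. Therefore
$$|\delta_j|\le\delta_j+16\sum_{i<j}|\delta_i| .$$
Multiplying by $33^{-j}$ and summing gives
$$f-\bar f\ge\tfrac12\sum_j33^{-j}|\delta_j|\ge\tfrac12\,33^{-s}\|y-\bar y\|_1 .$$
Together with (6.1), this forces $y=\bar y$, and so $z=\Gamma(t)$. If $\Gamma\equiv0$, the term $(\bar z-z)_+$ in (5.3) is zero, and the same argument applies to all $p>1$.

Next let $\bar y$ be the evaluation at an arbitrary $\bar t$. Then $|y_j-\bar y_j|\le8^j|t-\bar t|$, and (6.1) implies
$$-2a(p)(t-\bar t)\le|t-\bar t| .$$
Taking $\bar t=0$ at $p_0$ gives $t=0$. Taking $\bar t=1$ at $p_1$ gives $t=1$. By continuity, $t$ takes every value in between. $\square$

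**Theorem 6.2.** *The following problems are NP-hard for feasible systems with rational data and a given index $i$.*

*(a) For any fixed interval $I$, decide whether $x_i(p)>0$ for some $p\in I$.*

*(b) Distinguish the case where $x_i(p)=0$ for all $p\in(1,\infty)$ from the case where $x_i(p)\ge\frac18\|x(p)\|_\infty$ for some $p\in(1,\infty)$.*

*Proof.* We reduce from 3-SAT. Starting from $u_0=t$, compute
$$u_j^+=\max(0,2u_j-1),\qquad u_j^-=\max(0,1-2u_j),\qquad u_{j+1}=\max(0,1-u_j^+-u_j^-).$$
Represent the $l$-th Boolean variable by $u_{2l-2}^+$ and its negation by $u_{2l-2}^-$. For a clause whose literals are represented by $\xi_1,\xi_2,\xi_3$, compute
$$v=\max(0,\,1-2\xi_1-2\xi_2-2\xi_3).$$
Start from $o_0=1$ and put $o_l=\max(0,o_{l-1}-v_l)$, where $v_l$ belongs to the $l$-th clause. Let $\Gamma(t)$ be the last of these numbers. This is a program whose size $s$ is linear in that of the formula.

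Suppose the formula is unsatisfiable, and fix $t$. Call the $l$-th variable true if $u_{2l-2}>\frac12$. Every false literal is then represented by 0. Some clause fails, so it has $v=1$, and $\Gamma(t)=0$.

Suppose the formula is satisfiable. The map $u_j\mapsto u_{j+2}$ takes each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. So we can choose $t$ for which every true literal of a satisfying assignment is represented by a number at least $\frac12$. Then $\Gamma(t)=1$.

Lemma 6.1 with $[p_0,p_1]=I$ and $h=\kappa33^{-s}/8$ now proves (a), with $i=3$. For (b), put $P=6s+20$ and take
$$[p_0,p_1]=[P,P+1],\qquad\beta=1,\qquad\alpha=3\cdot2^{P-2},\qquad\kappa=\frac{2^{-P}}{8P},\qquad h=\frac14 .$$
Then $X,Y\in[1,2]$ and $2(1-\frac1{8P})\le Y/X\le2$. Consequently
$$(Y/X)^{P-1}\le2^{P-1}<\alpha-2,\qquad(Y/X)^P\ge\tfrac78\,2^P>\alpha+2,$$
as required. Also $h^P\le\kappa33^{-s}/8$, because $2^P\ge64P\cdot33^s$. In the satisfiable case the third coordinate reaches $\frac14$, while $\|x(p)\|_\infty\le2$. In the other case it vanishes for all $p>1$. Both systems are constructed in polynomial time. $\square$

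The exponents used in part (b) grow linearly with $n$. Some growth is needed for such a construction, since on a fixed interval (4.1) shows that a grid of polynomial size detects every change of this magnitude.

## 7. Conclusion

On a fixed compact interval of exponents, the path of nonnegative minimal $\ell^p$-norm solutions has at most logarithmic relative length if the interval lies in $(1,2]$. As soon as the interval reaches beyond 2, the length can be exponential in $n$, although it remains polynomial for a fixed number of equations. The optimal values behave much better: a table of $O(\varepsilon^{-1/2}\log n)$ solutions serves all $p\in[1,\infty]$. Such a table can miss exponentially many supports, and deciding whether a given unknown ever enters the support is NP-hard.

The bounds in (1.2) determine $\log\Lambda_I(m,n)$ up to a constant factor when $m\le n^{1-\delta}$ for a fixed $\delta>0$ and $n$ is large. When $m$ is proportional to $n$, they leave a factor $\log n$ in the exponent. The long paths constructed here use the condition $x\ge0$, and it remains open whether the threshold is still $p=2$ without it.
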